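# Shooting Flows: A Local Normal Form for Implicit Flows Built from Elementary Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit normalizing flow calls a root finder both to evaluate a density and to draw a sample. We determine which flows can be run in both directions when each call solves for at most $r$ unknowns. The setting is exact computation with algebraic, exponential and trigonometric functions and their inverses, and the decompositions hold near generic points. In every dimension and for every $r$, these flows are exactly the finite stacks of one kind of layer, the *shooting block*. Such a block is a conditional coupling flow with at most $2r$ extra coordinates, constrained by at most $r$ equations at each end. When the forward map is elementary, the number of unknowns needed for inversion equals the zero padding per block needed to write the map as a stack of padded coupling flows. Finally, consider an ImpFlow block in dimension $d$ whose two networks each have one hidden layer of at least $2d$ sine, tanh or Swish units. For almost all weights, its forward map, its inverse and its density under a Gaussian prior each require $d$ simultaneous unknowns.

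## 1 Introduction

A normalizing flow (Rezende & Mohamed, 2015) describes a distribution through a diffeomorphism $z=f(x)$ and a prior $p_z$:

$$\ln p_x(x)=\ln p_z(f(x))+\ln|\det J_f(x)|. \tag{1}$$

Likelihood evaluation uses $f$, and sampling uses $f^{-1}$. Architectures differ in the equations that these two tasks leave to a numerical solver. Coupling flows (Dinh et al., 2017) leave none. Neural autoregressive flows (Huang et al., 2018) leave a sequence of scalar equations. Residual flows (ResFlows; Behrmann et al., 2019; Chen et al., 2019) leave a system in all $d$ coordinates, in one direction.

Lu et al. (2021) allow a solver in both directions. They define a flow by an equation $F(z,x)=0$ and study the ImpFlow block

$$x+g_x(x)=z+g_z(z),\qquad \mathrm{Lip}(g_x)<1,\quad \mathrm{Lip}(g_z)<1. \tag{2}$$

They choose this form as a compromise between expressiveness and tractability, and leave other forms open. Two questions follow. What are *all* the flows of a given tractability? And does an ImpFlow need its solver, or could a large enough explicit network compute the same model? Their Lipschitz comparison does not settle the second question, since an explicit network can have any Lipschitz constant.

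In this paper, we answer both questions for exact computation with elementary functions. We measure tractability by the largest number $r$ of unknowns in one call to the root finder. The number of calls and the size of the networks are unrestricted.

- **A complete architecture (Theorem 1).** A flow and its inverse can both be computed with $r$ unknowns at a time if and only if the flow is a stack of shooting blocks of order $r$. The two algorithms may be unrelated and may solve arbitrary auxiliary elementary systems.
- **Root finding equals padding (Theorem 2).** An elementary flow can be inverted with $r$ unknowns at a time if and only if it is a stack of coupling flows, each padded by at most $r$ zeros.
- **ImpFlows need their solver (Theorem 3).** A generic block (2) with one sufficiently wide hidden layer of sine, tanh or Swish units needs $d$ unknowns, even to evaluate its density under a Gaussian prior.

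The first two statements are local: they hold near every point of a dense open set. None of the results concerns approximation or running time, and we claim no efficient bound on the number of blocks. Algebraic operations are free in this model, so the results have no content for purely piecewise polynomial networks.

## 2 Related Work

**Expressive Normalizing Flows.** Coupling flows are universal approximators (Teshima et al., 2020). Lu et al. (2021) and Ahn et al. (2022) compare residual, implicit and monotone blocks whose subnetworks range over all contractions. These results do not describe what must be solved to run a given flow exactly. Durkan et al. (2019) and Gerdes & Cheng (2026) design particular layers with closed-form inverses. Extra coordinates appear in augmented flows (Chen et al., 2020) and injective flows (Brehmer & Cranmer, 2020).

**Implicit Computation.** Equilibrium models define a layer by a fixed point (Bai et al., 2019). Reducing a given system to a few guessed variables and residual equations is known as tearing (Kron, 1963). We minimize over all elementary systems that compute the map. Bennett (1973) combines programs for $f$ and $f^{-1}$ into a reversible one, whose extra registers are cleared only because the programs are inverse to each other. The components of a shooting block need satisfy no such identity.

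**Elementary Functions.** The closest earlier result is due to Ritt (1925); see also Risch (1979). It states that an elementary function of one variable with an elementary inverse is a composition of algebraic functions, exponentials and logarithms. This corresponds to $d=1$, $r=0$ in Theorem 1. Rosenlicht (1969) treats the explicit solvability of transcendental equations.

Our proofs rest on the work of Ax (1971). The predimension $\delta$ used below comes from Hrushovski (1993) and was developed for exponential equations by Kirby (2009). Kirby (2013) proves a Jordan–Hölder theorem for extensions of exponential fields, and Jaoui & Kirby (2025) study integration by implicitly defined exponential functions. Our problem differs in that it compares extensions of two different coordinate fields and asks for invertible layers between them.

## 3 Shooting Flows

We first fix the model of computation and then define the layer.

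### 3.1 Tractable Flows

**Definition 1.** An *elementary program* on an open set starts from the coordinates and forms finitely many real-analytic functions. Each is one of the following:

- (E1) a real polynomial in earlier values;
- (E2) an everywhere simple root of a univariate polynomial whose coefficients are earlier values;
- (E3) $\exp$, $\sin$, $\ln$ or $\arcsin$ of an earlier value, which must be positive for $\ln$ and lie in $(-1,1)$ for $\arcsin$.

Its outputs form an *elementary map*. An *$r$-program* may also form

- (E4) a tuple $h$ of at most $r$ functions satisfying $G(h,q)=0$. Here $q$ consists of earlier values, $G$ is elementary near the values of $(h,q)$, and $\partial_hG$ is square and invertible there.

The outputs of an $r$-program are *$r$-computable*.

Division, radicals, tanh, Swish and softplus are elementary. A property holds *generically* if it holds near every point of some dense open subset of the domain. This convention also admits piecewise definitions, such as splines.

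Let $\mathcal T_r$ be the family of diffeomorphisms $f$ between open subsets of $\mathbb R^d$ such that $f$ and $f^{-1}$ are generically $r$-computable.

**Definition 2.** A *coupling layer* is a local diffeomorphism that changes one coordinate $t$ into $t'$ in one of two ways:

- $t'=e^t$ or $t'=\sin t$, or the local inverse of one of these;
- $\Pi(t',t,c)=0$, where $\Pi$ is a polynomial with $\partial_t\Pi\ne0$ and $\partial_{t'}\Pi\ne0$, and the conditioner $c$ is an elementary map of the other coordinates.

A *coupling flow* is a finite composition of coupling layers and permutations. It is *conditional on $q$* if its conditioners also receive parameters $q$.

Affine and rational spline couplings are generically of this form. The inverse of a coupling flow is again a coupling flow.

### 3.2 Model Specification

**Definition 3.** A *shooting block of order $r$* maps $(x,v)$ to $(z,v)$ by the equations

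$$G_x(x,a)=0,\qquad C(x,a,h)=(z,b,k),\qquad G_z(z,b)=0, \tag{3}$$

near a given solution. Its components are as follows.

- The hidden variables are $h,b\in\mathbb R^{r_1}$ and $a,k\in\mathbb R^{r_2}$, with $r_1,r_2\le r$.
- $C$ is a coupling flow. The maps $G_x$ and $G_z$ are elementary, with $r_2$ and $r_1$ components respectively.
- All three maps may depend on parameters $q$, given by an $r$-computable function of the unchanged coordinates $v$. The tuple $v$ may be empty.

Write $\tilde G_z(x,a,h)$ for $G_z$ evaluated through $C$, and $\tilde G_x(z,b,k)$ for $G_x$ evaluated through $C^{-1}$. We require that the four square matrices

$$\partial_aG_x,\qquad \partial_h\tilde G_z,\qquad \partial_bG_z,\qquad \partial_k\tilde G_x \tag{4}$$

be invertible at the given solution.

The name refers to the shooting method for boundary value problems: $h$ is adjusted until the output of $C$ meets the condition at the far end.

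**Proposition 1.** *A shooting block of order $r$ defines a local diffeomorphism in $\mathcal T_r$.*

*Proof.* Given $(x,v)$, compute $q$, solve $G_x=0$ for $a$, solve $\tilde G_z=0$ for $h$, and apply $C$. Given $(z,v)$, compute $q$, solve for $b$, solve for $k$, and apply $C^{-1}$. By (4) and the implicit function theorem, both procedures parametrize the local solution set of (3). They are therefore inverse to each other. ∎

Blocks of order $0$ are coupling flows. Any elementary equation $F(z,x)=0$ with invertible $\partial_zF$ and $\partial_xF$ gives a block of order $d$, by taking

$$G_x=a,\qquad C(x,a,h)=(h,\ a+F(h,x),\ x),\qquad G_z=b. \tag{5}$$

Using (5) on one coordinate at a time writes an elementary autoregressive flow as a stack of blocks of order $1$.

## 4 Expressiveness Power

Sec. 4.1 shows that shooting blocks exhaust $\mathcal T_r$. Sec. 4.2 treats explicit flows, and Sec. 4.3 places ImpFlows in the hierarchy. The theorems are proved in Appendix A.

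### 4.1 Completeness of Shooting Flows

**Theorem 1** (Equivalent form of $\mathcal T_r$). *Let $d\ge1$ and $r\ge0$. A diffeomorphism between open subsets of $\mathbb R^d$ belongs to $\mathcal T_r$ if and only if it is generically a finite composition of shooting blocks of order $r$.*

The order is the same on both sides, and the state passed between blocks has dimension exactly $d$.

The difficulty is that a program for $f$ can keep any number of intermediate values, and need not resemble a program for $f^{-1}$. We record each program by the field of its values and the space of its transcendental operations. Intersecting the two records removes auxiliary work without enlarging any solve. The last solve of each program then controls what precedes the last solve of the other. This produces the two boundary conditions in (3) and leaves two smaller problems, one on each side of the block.

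### 4.2 Comparison to Explicit Flows

An *$r$-padded coupling flow* is a local diffeomorphism $x\mapsto\pi(C(x,0))$ of $\mathbb R^d$. Here $C$ is a coupling flow in dimension at most $d+r$, and $\pi$ keeps the first $d$ coordinates. This is the case of (3) with $r_1=0$, $G_x=a$ and no parameters.

**Theorem 2.**

1. *An elementary diffeomorphism belongs to $\mathcal T_r$ if and only if it is generically a finite composition of $r$-padded coupling flows.*
2. *Let $E$ be an elementary map from an open subset of $\mathbb R^d$ to $\mathbb R^n$. Suppose it has a left inverse that is elementary on a neighborhood of its image. Then generically $E(x)=C(x,0)$ for a coupling flow $C$ in dimension $n$.*

Thus, for an explicit flow, the least solver size and the least padding per block are the same number. Part 2 says that zero padding followed by a coupling flow locally captures every elementary embedding with a closed-form left inverse.

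### 4.3 Comparison with ImpFlows

Let $\sigma$ be $\sin$, $\tanh$ or Swish, $\sigma(u)=u/(1+e^{-u})$. Consider (2) with

$$g_z(z)=A\,\sigma(Bz+c),\qquad g_x(x)=A'\sigma(B'x+c'),$$

where $A,A'\in\mathbb R^{d\times m}$ and $B,B'\in\mathbb R^{m\times d}$. The scaled sine and LipSwish activations of Lu et al. (2021) arise by rescaling the weights.

**Theorem 3.** *Let $m\ge2d$, let both networks be contractions, and let the entries of $A,B,A',B'$ be algebraically independent over $\mathbb Q$, as holds for almost all weights. Let $f$ be the resulting block and $p_x$ its density under the standard Gaussian prior. Then none of $f$, $f^{-1}$ and $p_x$ is $(d-1)$-computable on any nonempty open set.*

**Corollary 1.** *In dimension $d$, we have $\mathcal T_0\subsetneq\mathcal T_1\subsetneq\dots\subsetneq\mathcal T_d$. For $d\ge2$, the density in Theorem 3 is not given by (1) for any elementary prior and any finite composition of elementary flows and inverses of elementary autoregressive flows.*

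*Proof.* For $1\le r\le d$, apply a block from Theorem 3 to $r$ coordinates and fix the others. This map lies in $\mathcal T_r$. Freezing the other coordinates in an $(r-1)$-program for it would contradict the theorem.

The compositions in the second claim are $1$-computable. Differentiating a program requires no new root finding, so their densities are $1$-computable too. ∎

In particular, ResFlows with elementary activations cannot reproduce this density exactly, whatever their width and depth.

## 5 Generative Modeling with Shooting Flows

Proposition 1 gives the inference and sampling procedures. For the likelihood, the log-determinant of a block $f$ is

$$\ln|\det J_f|=\ln|\det J_C|+\ln\frac{|\det\partial_bG_z|\,|\det\partial_k\tilde G_x|}{|\det\partial_aG_x|\,|\det\partial_h\tilde G_z|}. \tag{6}$$

To see this, fix $v$. The maps $(x,a,h)\mapsto(x,G_x,\tilde G_z)$ and $(z,b,k)\mapsto(z,G_z,\tilde G_x)$ have block triangular Jacobians. Their absolute determinants are the denominator and numerator in (6). The transition between these two coordinate systems preserves the constraint values, and it restricts to $x\mapsto z$ where they vanish. The chain rule gives (6).

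The first term of (6) is a sum of scalar terms, and the other matrices have size at most $r\times r$. By Theorem 1, every flow in $\mathcal T_r$ generically has a log-determinant that is a finite sum of such expressions. For (2) and (5), formula (6) reduces to that of Lu et al. (2021).

## 6 Conclusions

For exact elementary computation near generic points, shooting blocks describe all flows that can be run in both directions with a solver of a given size. Coupling flows, autoregressive flows and ImpFlows have orders at most $0$, $1$ and $d$. The last bound is attained by almost all blocks with one sufficiently wide hidden layer of sine, tanh or Swish units. Global decompositions, efficient bounds on depth, and non-elementary activations such as the Gaussian distribution function remain open.

## A Additional Lemmas and Proofs

### A.1 Gates and Diagrams

Fix a ball $U\subset\mathbb R^d$ on which the given programs run. Values of a program for $f^{-1}$ are regarded as functions on $U$ by composing with $f$. Let $\mathcal O$ be the ring of real-analytic functions on $U$, and $\mathcal M$ its fraction field. A nonzero element of $\mathcal M$ is analytic and nonzero on a dense open set. Each construction below uses finitely many such elements, so it is valid generically.

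For $A\subset\mathcal M$, let $\langle A\rangle$ be the field of elements of $\mathcal M$ algebraic over $\mathbb R(A)$. A *closed field* is a field $K=\langle A\rangle$ with $A$ finite. Write $\operatorname{td}K$ for its transcendence degree over $\mathbb R$.

Let $\Omega$ be the space of Kähler differentials of $\mathcal M$ over $\mathbb R$. The $\mathcal M$-span $\Omega(K)$ of $\mathrm dK$ has dimension $\operatorname{td}K$. Let $N$ be the kernel of the linear map $\Omega\to\mathcal M^d$ that sends $\mathrm du$ to the gradient of $u$. The *rank* $\operatorname{rk}K$ is the dimension of the image of $\Omega(K)$.

Take the direct sum of two copies of the $\mathbb Q$-vector space $\mathcal O/\mathbb R$. A *gate* is a nonzero class $w=[u]$ in one of the copies. Its *ends* are $u$ and $\varepsilon(u)$, where $\varepsilon=\exp$ in the first copy and $\varepsilon=\sin$ in the second. A *gate space* is a subspace spanned by finitely many gates. Sums and intersections of gate spaces are gate spaces.

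By the addition formulas, the ends of all gates in a gate space are algebraic over the ends of a spanning set. They also give:

**(★)** If $W$ is a gate space and $w,w'$ are gates with $W+\mathbb Qw=W+\mathbb Qw'\ne W$, then corresponding ends of $w$ and $w'$ are algebraic over each other together with the ends of $W$.

Put

$$\omega(w)=\frac{\mathrm d\,\varepsilon(u)}{\varepsilon'(u)}-\mathrm du\ \in N,$$

and let $\Omega(W)$ be the $\mathcal M$-span of these forms for the gates of $W$. The next lemma is the main step of Ax's theorem, and we recall its proof.

**Lemma 1** (Ax, 1971). *The map $\omega$ extends $\mathbb Q$-linearly, and it sends $\mathbb Q$-independent gates to $\mathcal M$-independent forms.*

*Proof.* Over $\mathcal M(i)$, the form is $\mathrm de^{\nu}/e^{\nu}-\mathrm d\nu$ up to a factor of $i$, with $\nu=u$ or $\nu=iu$. This gives linearity.

Each partial derivative $\partial$ acts on differentials by $a\,\mathrm db\mapsto(\partial a)\,\mathrm db+a\,\mathrm d(\partial b)$, and it annihilates these forms. Hence a shortest relation $\sum_jc_j(\mathrm de^{\nu_j}/e^{\nu_j}-\mathrm d\nu_j)=0$ with $c_1=1$ has constant coefficients.

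Write $c_j=\sum_ln_{jl}\gamma_l$ with integers $n_{jl}$ and $\mathbb Q$-independent $\gamma_l\in\mathbb C$. Then $\sum_l\gamma_l\,\mathrm dE_l/E_l$ is exact, where $E_l=\exp\sum_jn_{jl}\nu_j$. By Rosenlicht (1976, Proposition 4), such a sum can be exact only if every $E_l$ is algebraic over the base field $\mathbb C$. The $\nu_j$ are $\mathbb Q$-independent modulo constants, so all $n_{jl}$ vanish. This contradicts $c_1=1$. ∎

A *diagram* $S=(K_S,W_S)$ consists of a closed field and a gate space whose gates have both ends in that field. Inclusion and intersection are componentwise. We write

$$S\vee T=(\langle K_S,K_T\rangle,\ W_S+W_T),\qquad S[\xi]=(\langle K_S,\xi\rangle,\ W_S),\qquad O=(\mathbb R,0).$$

Define $\delta(S)=\operatorname{td}K_S-\dim W_S$ and $\operatorname{rk}S=\operatorname{rk}K_S$. Since $\Omega(W_S)\subset\Omega(K_S)\cap N$, Lemma 1 gives

$$\delta(S)\ge\operatorname{rk}S.$$

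We call $S$ *tight* if equality holds. Equivalently, $\Omega(K_S)\cap N=\Omega(W_S)$.

**Lemma 2.** *The intersection of two tight diagrams is tight.*

*Proof.* We have $\Omega(K_S\cap K_T)\cap N\subset\Omega(W_S)\cap\Omega(W_T)$. By Lemma 1, the right side equals $\Omega(W_S\cap W_T)$. ∎

### A.2 Chains and Bases

A *chain* enlarges a diagram $(K,W)$ by finitely many steps of three kinds.

- A *guess* adjoins an element outside $K$ and takes the closure. It raises $\delta$ by one.
- An *evaluation* adds a gate with one end in $K$ (its input) and one end outside $K$ (its output). It adjoins the output and preserves $\delta$.
- A *check* adds a gate outside $W$ with both ends in $K$. It lowers $\delta$ by one.

No check can be applied to a tight diagram, since it would violate $\delta\ge\operatorname{rk}$.

**Lemma 3.** *Consider a chain from $T$ to $T'$ and any diagram $Z$.*

1. *(Restriction.) There is a chain from $Z\cap T$ to $Z\cap T'$ with no more checks.*
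2. *(Joining.) There is a chain from $Z\vee T$ to $Z\vee T'$ whose guesses are among the original guesses outside $K_Z$.*

*Proof.* It suffices to treat one step.

For part 1, if the intersected gate space does not grow, use guesses only. Otherwise it grows by one gate $w'$, and $W_{T'}=W_T+\mathbb Qw'$. If the step was a check, use guesses followed by one check. If it was an evaluation, (★) shows that exactly one end of $w'$ lies in $K_T$. Both ends lie in $K_Z$. So we can evaluate $w'$ from $Z\cap T$ and finish with guesses.

For part 2, a guess remains a guess or becomes unnecessary. Any other step becomes an evaluation, becomes a check, or becomes unnecessary. ∎

A tuple $\xi$ is a *$P$-basis* of $R$ if it is the tuple of guesses in a chain from $P$ to $R$ without checks. Then $|\xi|=\delta(R)-\delta(P)$. Joining with $P[\xi]$ and comparing $\delta$ shows that $\xi$ is algebraically independent over $K_P$, and that $R$ arises from $P[\xi]$ by evaluations alone.

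Given any chain from $P$ to $(K,W)$, omit its checks. The result is a diagram $(K,V)$, called the *free part* of the chain. The guesses form a $P$-basis of it, and $\dim W/V$ is the number of checks.

Let $\xi$ be a $P$-basis of $R=(K,V)$. Every $u\in K$ is reached from $\xi$ and a finite tuple $q\subset K_P$ by algebraic steps and gates of $V$. Using minimal polynomials, we obtain generically an elementary function $\phi$ with $u=\phi(\xi;q)$. It is defined on a full neighborhood of the value of $(\xi,q)$. We call it a *$V$-formula*.

Set $D\phi=\sum_i\partial_{\xi_i}\phi\,\mathrm d\xi_i$. The coefficients, evaluated at $(\xi,q)$, belong to $\mathcal M$. Then

$$\mathrm du\equiv D\phi\pmod{\Omega(K_P)+\Omega(V)}. \tag{7}$$

Indeed, algebraic steps obey the chain rule exactly in $\Omega$, and a gate $w$ obeys it modulo $\omega(w)$. For the same reason, (7) holds for any elementary program run on functions $(\xi,q)$, provided its gates lie in $V$.

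By (7), the forms $\mathrm d\xi$ span

$$\bar\Omega_R=\Omega(K)\big/\big(\Omega(K_P)+\Omega(V)\big).$$

The denominator has dimension at most $\operatorname{td}K_P+\dim V/W_P=\operatorname{td}K-|\xi|$. Hence $\mathrm d\xi$ is a basis of $\bar\Omega_R$.

For a gate $w=[u]$ with both ends in $K$, take $V$-formulas $\phi_0$ for $u$ and $\phi_1$ for $\varepsilon(u)$. Its *residual* is $\phi_1-\varepsilon(\phi_0)$. The residual vanishes at $(\xi;q)$, and its differential $D$ equals $\varepsilon'(u)\,\omega(w)$ in $\bar\Omega_R$.

### A.3 Programs and Towers

We call $T'$ an *$r$-extension* of $T$ if both are tight, have the same rank, and are joined by a chain with at most $r$ checks. Such a chain has equally many guesses and checks. If the gradients of a tuple $v$ are independent, an *$r$-tower over $v$* is a diagram obtained from $O[v]$ by finitely many $r$-extensions.

**Lemma 4.** *Let $P\subset R=(K,V)\subset S=(K,W)$, with $P$ and $S$ tight. Every $P$-basis of $R$ can be split as $(y,a)$, with $|a|=\dim W/V$, so that:*

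1. *The gradients of $y$ are independent modulo those of $K_P$, and $S$ is an $|a|$-extension of $P[y]$. Moreover,*
$$\Omega(K)=\Omega(K_P)+\mathcal M\,\mathrm dy+\Omega(W). \tag{8}$$
2. *Let $\rho(y,a;q)$ be the residuals of $|a|$ gates that complete $V$ to $W$. Then $\partial_a\rho$ is invertible.*
3. *If $P$ is an $r$-tower over $v$ and $|a|\le r$, then $S$ is an $r$-tower over $(v,y)$.*

*Proof.* By (7), the gradients of the basis and of $K_P$ span those of $K$. Choose a minimal subtuple $y$ with this property. Then $|y|=\operatorname{rk}S-\operatorname{rk}P$, so $P[y]$ is tight and $|a|=\delta(R)-\delta(S)=\dim W/V$. From $P[y]$, we reach $S$ by guessing $a$, evaluating, and checking $|a|$ gates.

Every form in $\Omega(K)$ differs from one in $\Omega(K_P)+\mathcal M\,\mathrm dy$ by an element of $\Omega(K)\cap N=\Omega(W)$. This proves (8). It follows that $\mathrm dy$ and $D\rho$ span $\bar\Omega_R$, which proves part 2.

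For part 3, adjoin $y$ to every stage of the tower for $P$. The stages remain tight, and Lemma 3(2) preserves the bound on guesses. Then append $S$. ∎

**Lemma 5.**

1. *Suppose a tight diagram of rank $d$ contains the inputs of an $r$-program. Then finitely many successive $r$-extensions of it contain all the values of the program.*
2. *Every element of an $r$-tower over $v$ is generically an $r$-computable function of $v$.*
3. *Every tight subdiagram of an $r$-tower is an $r$-tower over some tuple.*

*Proof.* (1) Steps (E1) and (E2) stay in the current field. A step (E3) changes nothing or is an evaluation, since checks are impossible.

For (E4), let $T$ be the current diagram. Adjoin $h$ by at most $r$ guesses, then run $G$ by evaluations and checks, reaching $T'$. Apply (7) to $G(h,q)=0$. Since $\partial_hG$ is invertible, $\mathrm dh$ lies in $\Omega(K_T)+\Omega(W_{T'})$. By (7) again, this sum is all of $\Omega(K_{T'})$. Its intersection with $N$ is $\Omega(W_{T'})$, because $T$ is tight. Hence $T'$ is tight and is an $r$-extension of $T$.

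(2) Apply Lemma 4 to the free part of each extension. The tuple $y$ is empty, and $\rho(a;q)=0$ is a step (E4). All other elements have formulas in $a$ and earlier values.

(3) Let $P$ be the subdiagram and $S_0\subset\dots\subset S_n$ the tower. The diagrams $P_i=P\cap S_i$ are tight by Lemma 2. Since $P_0$ has no gates, it equals $O[v]$ for a tuple with independent gradients. Lemma 3(1) gives a chain from $P_{i-1}$ to $P_i$ with at most $r$ checks. Apply Lemma 4(3) to its free part, and induct on $i$. ∎

### A.4 Changing a Basis

The next argument is a reduction in the style of Nielsen's for bases of free groups.

**Lemma 6.** *Let $\xi$ and $\xi'$ be $P$-bases of $R=(K,V)$. Then generically $\xi'=C(\xi;q)$ for a conditional coupling flow $C$ with $q\subset K_P$. Along $(\xi,q)$, all gates of $C$ lie in $V$. In particular, $\mathrm d\xi'=DC$ in $\bar\Omega_R$.*

*Proof.* In this proof, "basis" means $P$-basis. Write $\approx$ for the relation generated by permutations and the following moves, applied to any subtuple.

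- (M1) Replace $(\eta,\theta)$ by $(\eta,\theta')$. Here $\eta$ is a basis of a diagram $Q\subset R$, and $\theta,\theta'$ are transcendence bases of the same closed field over $K_Q$.
- (M2) Replace one end of a gate of $V$ by its other end.

Move (M2) is generically a coupling layer. By Steinitz exchange, (M1) is a sequence of single replacements $t\to t'$. In each of them, $t$ and $t'$ are transcendental and interalgebraic over the field generated by $K_Q$ and the remaining entries of $\theta$. Their irreducible relation has both partial derivatives nonzero. Its coefficients have $V$-formulas in the unchanged entries. Thus each replacement is a coupling layer, and it suffices to prove $\xi\approx\xi'$.

The *core* of a diagram containing $P$ has the same gates, and its field is the closure of $K_P$ and their ends.

**Step 1.** *Every basis of a diagram is equivalent to some $(\eta,\theta)$, where $\eta$ is a basis of the core and $\theta$ is a transcendence basis over the core.*

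Induct along the evaluations, starting with $\eta$ empty. If the next input is outside the current core, use (M1) to make it an entry of $\theta$, then transfer it to $\eta$. The next output is transcendental over the whole current field. Adjoining it to the core therefore preserves both properties.

**Step 2.** *If $R$ arises from $R_2\supset P$ by one evaluation, then every basis $\xi$ of $R$ is equivalent to a basis of $R_2$.*

Induct on $\operatorname{td}K$. Let $R_1$ be the diagram before the last evaluation in a chain of evaluations from $P[\xi]$ to $R$. Write $R_i=(K_i,V_i)$. Let the step from $R_i$ to $R$ have gate $w_i$, input $s_i$ and output $t_i$. Let $Q$ be the core of $R$.

*Case 1: $Q\ne R$.* Take $\xi\approx(\eta,\theta)$ from Step 1. The field $K_Q\cap K_2$ contains $K_P$, the ends of $V_2$, and $s_2$, but not $t_2$. So $Q$ arises from $Q\cap R_2$ by evaluating $w_2$. By induction, $\eta\approx\eta'$ for a basis $\eta'$ of $Q\cap R_2$, which is also a basis of $Q$.

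Let $\theta'$ be a transcendence basis of $K_2$ over $K_Q\cap K_2$. It generates $K$ over $K_Q$ up to closure and has $\operatorname{td}K-\operatorname{td}K_Q$ entries. Hence (M1) gives $(\eta',\theta)\approx(\eta',\theta')$, and the latter is a basis of $R_2$.

*Case 2: $Q=R$ and $V_1=V_2$.* By (★), we may take $w_2=w_1$. Let $Q_1$ be the common core of $R_1$ and $R_2$. Since $K=\langle K_{Q_1},s_i,t_i\rangle$, comparing transcendence degrees gives $K_i=\langle K_{Q_1},s_i\rangle$.

If $s_2=s_1$, then $R_2=R_1$ and we are done. Otherwise $s_2=t_1$ and $s_1=t_2$, and both lie outside $K_{Q_1}$. Step 1 for $R_1$, followed by (M1), gives $\xi\approx(\eta,s_1)$ with $\eta$ a basis of $Q_1$. Then (M2) gives the basis $(\eta,s_2)$ of $R_2$.

*Case 3: $Q=R$ and $V_1\ne V_2$.* By (★), we may take $w_1\in V_2\setminus V_1$ and $w_2\in V_1\setminus V_2$. Let $R_0=R_1\cap R_2$, with field $K_0$. This field contains $K_P$, $s_1$, $s_2$ and the ends of $V_1\cap V_2$. Since $Q=R$, we get $K=\langle K_0,t_1,t_2\rangle$.

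Also $t_2\in K_1\setminus K_0$ and $t_1\in K_2\setminus K_0$. Comparing transcendence degrees shows that $R_1$ and $R_2$ each arise from $R_0$ by one evaluation. By induction for $R_1$, the tuple $\xi$ is equivalent to a basis of $R_0$. That is also a basis of $R_2$.

**Step 3.** Apply Step 2 backwards along the evaluations from $P[\xi']$ to $R$. We reach a transcendence basis of $\langle K_P,\xi'\rangle$ over $K_P$. One move (M1) turns it into $\xi'$. ∎

### A.5 Proof For Theorem 1

The following lemma extracts one block from the last solves of two programs.

**Lemma 7.** *Let $S$ be an $r$-tower of rank $d$, and an $r$-extension of each of $S_1$ and $S_2$. Then there are tuples $v,y_1,y_2$ such that $S_i$ is an $r$-tower over $(v,y_i)$ for $i=1,2$, and the change of coordinates $(y_1,v)\mapsto(y_2,v)$ is generically a shooting block of order $r$.*

*Proof.* Write $S=(K,W)$, $S_i=(K_i,W_i)$ and $P=S_1\cap S_2$. By Lemmas 2 and 5(3), $P$ is an $r$-tower over some $v$. All parameters $q$ below lie in $K_P$. By Lemma 5(2) they are $r$-computable from $v$, and we omit them from the notation.

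Choose a chain from $S_i$ to $S$ with guesses $h_i$ and free part $(K,V_i)$, so that

$$r_i:=|h_i|=\dim W/V_i\le r.$$

Put $V=V_1\cap V_2$ and $R=(K,V)$. Note that $P\subset R$. Below, $j$ denotes the index other than $i$.

**Two bases of $R$.** Restrict the check-free chain from $S_j$ to $(K,V_j)$ to the diagram $S_i$. This gives a check-free chain from $P$ to

$$R_i=(K_i,\ W_i\cap V_j)=(K_i,\ W_i\cap V).$$

Apply Lemma 4 to $P\subset R_i\subset S_i$. We obtain a $P$-basis $(y_i,a_i)$ of $R_i$ and residuals $\rho_i(y_i,a_i)$ with $\partial_{a_i}\rho_i$ invertible. Moreover,

$$|a_i|=\dim W_i/(W_i\cap V_j)\le r_j,$$

so $S_i$ is an $r$-tower over $(v,y_i)$.

Next, restrict the evaluations from $S_i[h_i]$ to $(K,V_i)$ to the diagram $R$. This gives a check-free chain from $R_i[h_i]$ to $R$, with guesses $o_i$. Hence

$$\xi_i=(y_i,a_i,o_i,h_i)$$

is a $P$-basis of $R$. Its length is $\delta(R)-\delta(P)=|y_i|+\dim W/V$. Therefore

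$$|a_i|+|o_i|=\dim V_i/V. \tag{9}$$

Lemma 6 gives a conditional coupling flow $C_0$ with $\xi_2=C_0(\xi_1)$, compatible with differentials in $\bar\Omega_R$.

**The equations.** All of $K$ is reached from $K_P$ and $(y_i,a_i,h_i)$ by algebraic steps and gates of $V_i$. So $o_i=\psi_i(y_i,a_i,h_i)$ for a formula $\psi_i$ whose gates lie in $V_i$.

Consider $\rho_i$ and $o_i-\psi_i$ as functions of the variables $\xi_i$. Their differentials $D$ are independent in $\bar\Omega_R$, because their Jacobian in $(a_i,o_i)$ is block triangular and invertible. By (7) and $W_i\subset V_i$, these differentials lie in the image of $\Omega(V_i)$. That image has dimension at most $\dim V_i/V$. By (9), they span it.

Let $\rho_0(\xi_1)$ be the residuals of $n_0=\dim W/(V_1+V_2)$ gates that complete $V_1+V_2$ to $W$. Then the differentials of

$$\rho_0,\qquad\rho_1,\qquad\rho_2,\qquad o_1-\psi_1,\qquad o_2-\psi_2$$

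span the image of $\Omega(W)$ in $\bar\Omega_R$.

**The block.** Introduce variables $e_i\in\mathbb R^{|o_i|}$ and $t_i\in\mathbb R^{n_0}$, and set $\alpha_i=(a_i,e_i,t_i)$. By (9), $|\alpha_i|=\dim V_i/V+n_0=r_j$. Define $C(y_1,\alpha_1,h_1)=(y_2,\alpha_2,h_2)$ by the successive substitutions

$$o_1=e_1+\psi_1,\qquad t_2=t_1+\rho_0(\xi_1),\qquad \xi_2=C_0(\xi_1),\qquad e_2=o_2-\psi_2.$$

This is a conditional coupling flow. Take the boundary conditions

$$G_i(y_i,\alpha_i)=\big(\rho_i(y_i,a_i),\ e_i,\ t_i\big).$$

Our functions, with $e_i=0$ and $t_i=0$, satisfy (3) under the identifications $(x,a,h)=(y_1,\alpha_1,h_1)$ and $(z,b,k)=(y_2,\alpha_2,h_2)$. Each $\partial_{\alpha_i}G_i$ is invertible.

It remains to verify the other two matrices in (4). Along this solution, identify covectors in the variables of $C$ with $\bar\Omega_R\oplus\mathcal M^{n_0}$, where the second summand records $\mathrm dt_1$. By Lemma 6, using $\xi_1$ or $\xi_2$ gives the same identification. The differentials of $G_1$ and $G_2$ span the second summand together with the image of $\Omega(W)$.

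Since $S$ is tight and $P[y_i]$ has rank $d$, the proof of (8) gives $\Omega(K)=\Omega(K_P)+\mathcal M\,\mathrm dy_i+\Omega(W)$. So adding $\mathrm dy_i$ spans the whole space, for either $i$. Thus $(y_i,G_i,G_j)$ has an invertible Jacobian in $(y_i,\alpha_i,h_i)$, with $G_j$ evaluated through $C$ or $C^{-1}$. This Jacobian is block triangular, so its diagonal block $\partial_{h_i}G_j$ is invertible. ∎

*Proof of Theorem 1.* Proposition 1 gives one direction.

For the other, let $f\in\mathcal T_r$ and $z=f(x)$. By Lemma 5(1), there are an $r$-tower $T$ over $x$ containing $z$ and an $r$-tower $T'$ over $z$ containing $x$. Intersect the stages of each tower with the other tower. By Lemmas 2 and 3(1), the diagram $S=T\cap T'$ is an $r$-tower over both $x$ and $z$.

We now show, by induction on $\dim W_S$, that any two $d$-tuples $x,z$ over which a diagram $S$ is an $r$-tower are generically related by a stack of blocks of order $r$.

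If $W_S=0$, both tuples are $O$-bases of $S$, and Lemma 6 applies.

Otherwise, let $S_1$ and $S_2$ be the last proper stages of the two towers. Each has a smaller gate space than $S$, since nested tight diagrams with equal rank and equal gate spaces coincide. Apply Lemma 7. The diagram $S_1$ is an $r$-tower over both $x$ and $(y_1,v)$, so induction gives a stack from $x$ to $(y_1,v)$. Likewise, $S_2$ gives a stack from $(y_2,v)$ to $z$. The block of Lemma 7 joins the two stacks. ∎

### A.6 Proof For Theorem 2

**Lemma 8.** *Let $\zeta$ be an $O$-basis of $(K,W)$, and let $\eta$ be an $O$-basis of $(K,V)$, where $V\subset W$. Then generically $\eta=C(\zeta,0)$ for a coupling flow $C$.*

*Proof.* Restrict the evaluations from $O[\zeta]$ to $(K,W)$ to the diagram $(K,V)$. This gives an $O$-basis $(\zeta,o)$ of $(K,V)$. Since $o$ is elementary in $\zeta$, additive couplings take $(\zeta,0)$ to $(\zeta,o)$. Now apply Lemma 6. ∎

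*Proof of Theorem 2.* (1) To invert $z=\pi(C(x,0))$, solve for the discarded coordinates $k$ so that the padding coordinates of $C^{-1}(z,k)$ vanish. This system is nonsingular by Jacobi's identity for complementary minors. Hence stacks of $r$-padded coupling flows lie in $\mathcal T_r$.

Conversely, let $Z$ be a $0$-tower over $x$ containing $z=f(x)$. Let $T_0\subset\dots\subset T_n$ be an $r$-tower over $z$ containing $x$. We may assume $n\ge1$ by repeating a stage. Put $Z_i=Z\cap T_i$. These diagrams are tight of rank $d$.

The tuple $x$ is an $O$-basis of $Z$. By Lemma 3(1), each $Z_i$ therefore has an $O$-basis $\zeta_i$. It has $d$ entries whose gradients span, so it is generically a coordinate system. We may take $\zeta_0=z$. We may also take $\zeta_n=x$, since the restricted chain from $O[x]$ to $Z_n$ has no checks and hence no guesses.

There is a chain from $Z_{i-1}$ to $Z_i$ with at most $r$ checks, and so with at most $r$ guesses $k_i$. Its free part has the $O$-basis $(\zeta_{i-1},k_i)$. Lemma 8 gives $(\zeta_{i-1},k_i)=C_i(\zeta_i,0)$. Thus each change of coordinates $\zeta_i\mapsto\zeta_{i-1}$ is an $r$-padded coupling flow.

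(2) Running $E$ and then its left inverse gives a diagram $Z$ with $O$-basis $x$. Let $\eta$ be a maximal algebraically independent subtuple of $E(x)$. Starting from $O[\eta]$, run the left inverse and then $E$. This reaches $Z$ without guesses, so $\eta$ is an $O$-basis of the free part. Lemma 8 gives $\eta=C(x,0)$. The remaining entries of $E(x)$ are algebraic over $\eta$, and additive couplings produce them from further zeros. ∎

### A.7 Proof For Theorem 3

Put $u=Bz+c$ and $y=z+g_z(z)=x+g_x(x)$. Let $Y=O[y]$. Let $Z$ be obtained from $O[z]$ by evaluating the gates $w_l=[u_l]$. These are sine gates if $\sigma=\sin$, and exponential gates otherwise. They are independent, because the rows of $B$ are $\mathbb Q$-independent. Define $X$ in the same way from $x$ and $g_x$. All three diagrams are tight of rank $d$, and $Y\subset X\cap Z$.

The forms $\mathrm dz$ and $\omega_l=\omega(w_l)$ are a basis of $\Omega(K_Z)$. We have

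$$\mathrm d\sigma(u_l)=\sigma'(u_l)\,\mathrm du_l+\lambda_l\,\omega_l,$$

where $\lambda_l$ equals $\cos u_l$, $\ 1-\tanh^2u_l$, or $u_le^{u_l}/(1+e^{u_l})^2$ in the three cases. In each case $K_Z=\langle z,\lambda\rangle$. Since $\operatorname{td}K_Z=d+m$, the $\lambda_l$ are algebraically independent over $\mathbb R$. With $\Lambda=\operatorname{diag}(\lambda)$,

$$\mathrm dy=(I+J_{g_z})\,\mathrm dz+A\Lambda\,\omega. \tag{10}$$

**Lemma 9.** *If $Y\subset Z'\subset Z$ and $\dim W_{Z'}=j$, then*

$$\delta(Z')\ge\min(j,d)+\min(m-j,d).$$

*Proof.* Write a basis of $W_{Z'}$ as $Qw$, where $Q\in\mathbb Q^{j\times m}$ has rank $j$. The space $\Omega(K_{Z'})$ contains $QB\,\mathrm dz$, $Q\omega$ and $\mathrm dy$. By (10),

$$\operatorname{td}K_{Z'}\ge\operatorname{rank}(QB)+\operatorname{rank}\begin{pmatrix}Q\\A\Lambda\end{pmatrix}.$$

The first rank is $\min(j,d)$, because the entries of $B$ are algebraically independent.

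For the second, choose $j$ columns on which $Q$ is invertible. Add $\min(m-j,d)$ further columns and equally many rows of $A\Lambda$. The resulting minor is a real polynomial in $\lambda$. Setting $\lambda=0$ on the first columns and $\lambda=1$ on the others gives, up to sign, a nonzero minor of $Q$ times a nonzero minor of $A$. So the polynomial is nonzero, and it remains nonzero at the algebraically independent $\lambda_l$. The second rank is therefore $j+\min(m-j,d)$. Subtracting $j$ proves the lemma. ∎

*Proof of Theorem 3.* Since $m\ge2d$, Lemma 9 gives $\delta(Z')>d$ whenever $0<j<m$. Hence $Y$ and $Z$ are the only tight diagrams between $Y$ and $Z$. Every chain from $Y$ to $Z$ passes through $j=d$, where $\delta\ge2d$. Such a chain therefore has at least $d$ checks.

We claim that $Z\cap X=Y$. Otherwise $Z\subset X$ by Lemma 2. Then $Bz-Q'B'x$ is constant for some rational matrix $Q'$, so $BJ_f=Q'B'$. Since $J_f$ is invertible, the ratios of the maximal minors of $B$ lie in $\mathbb Q(B')$. As $m>d$, this contradicts algebraic independence.

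Now let $X=T_0\subset\dots\subset T_n=T$ be any sequence of $(d-1)$-extensions. Each $Z\cap T_i$ is tight, so it equals $Y$ or $Z$. By Lemma 3(1), a passage from $Y$ to $Z$ would give a chain with at most $d-1$ checks, which is impossible. Hence $Z\cap T=Y$.

The matrix $A\Lambda$ has rank $d$. By (10), no nonzero combination of $\mathrm dz$ lies in $\Omega(K_Y)$. Consequently,

$$K_T\ \text{contains no nonconstant polynomial in }z. \tag{11}$$

By Lemma 5(1), $f$ is not $(d-1)$-computable. Exchanging $x$ and $z$ gives the same conclusion for $f^{-1}$.

Finally, suppose that $p_x$ is $(d-1)$-computable, so that $p_x\in K_T$ for some such $T$. We have

$$p_x=(2\pi)^{-d/2}\,e^{-\|z\|^2/2}\,\frac{\det(I+J_{g_x})}{\det(I+J_{g_z})}.$$

The two determinants lie in $K_X$ and $K_Z$. So both ends of the exponential gate $[\|z\|^2/2]$ lie in the field of $T\vee Z$.

Submodularity of transcendence degree gives $\delta(T\vee Z)\le\delta(T)+\delta(Z)-\delta(Y)=d$. Thus $T\vee Z$ is tight and admits no check, and the gate belongs to $W_T+W_Z$. Taking exponential components, we find an affine function $\ell$ with $\|z\|^2/2-\ell(z)\in K_T$. This contradicts (11). ∎
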